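# Sharp Worst-Case Bounds for Laplace and Gaussian Far-Field Compression in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** March and Biros compress the far field of a cluster of sources by sampling rows of its interaction matrix, with the aim of avoiding exponential dependence on the dimension $d$. We determine how close to this aim one can come for arbitrary point sets.

Consider the Laplace kernel, with sources in a ball and targets outside the concentric ball of twice the radius. The largest numerical rank at relative tolerance $\epsilon$ is $\Theta(2^d/\epsilon)$ for $(2/3)^{d-2}\le\epsilon\le1/4$. At a fixed small tolerance, sampling rules that ignore the sources need $3^d$ rows in the worst case. Rules that use only each target's distances to the center and to the nearest source need $9^d$. Both counts are tight up to a factor $O(d)$.

We find the corresponding rates for every fixed separation ratio above one. We also treat the Gaussian kernel when the product of the source and target radii is at most $d/2$ times the squared bandwidth. In that range we find the exact supremum of the ratio of the nuclear norm to the spectral norm.

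## 1. Introduction

A kernel $\mathcal K$, sources $x_1,\dots,x_n$ and targets $y_1,\dots,y_m$ define a matrix $K_{ij}=\mathcal K(y_i,x_j)$. Kernel summation is the task of applying it to a vector of charges. Treecodes save work by replacing blocks of $K$ whose targets are far from their sources with low-rank approximations.

Series expansions give such approximations, but their length grows rapidly with $d$. March and Biros [1] proposed an algebraic substitute: sample some targets, then compute an interpolative decomposition (ID) of the sampled rows. They identify two requirements. The block must have small numerical rank, and an inexpensive sample must reveal its dominant row space. They test both numerically, for the Laplace kernel in dimensions two to five and for the Gaussian kernel in much higher dimensions. Their sampling theorem depends on the coherence of the block, and they leave the analysis of their geometric sampling rules open.

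We study both requirements using only what a treecode knows in advance, namely that the sources lie in a ball and the targets lie in a given region outside it. Write $\sigma_j$ for singular values, $\|K\|=\sigma_1$, and $\|K\|_*=\sum_j\sigma_j$. As in [1], the *$\epsilon$-rank* $r_\epsilon(K)$ counts the $\sigma_j$ that are at least $\epsilon\sigma_1$.

### 1.1 Contributions

Three constants $N_1$, $N_2$ and $\Lambda$, defined in section 2, govern the problem. In the table, $\xi>1$ is the separation ratio, and $\beta\le d/2$ is the product of the source and target radii divided by the squared bandwidth.

| Worst-case cost at fixed $\epsilon$ | Constant | Laplace | $\xi=2$ | Gaussian |
|---|---|---|---|---|
| Rank and skeleton size | $N_1$ | $\left(\frac{\xi}{\xi-1}\right)^{d-2}$ | $2^{d-2}$ | $e^{\beta-O(\beta^2/d)}$ |
| Rows, source-blind rules | $N_2$ | $\asymp_\xi\left(\frac{\xi+1}{\xi-1}\right)^{d-2}$ | $\asymp3^{d-2}$ | $e^{2\beta-O(\beta^2/d)}$ |
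| Rows, distance-based rules | $\Lambda$ | $\left(\frac{\xi+1}{\xi-1}\right)^{2d-4}$ | $9^{d-2}$ | $e^{4\beta}$ |

- We construct blocks of $\epsilon$-rank $\Omega(\min\{N_1/\epsilon,N_2\})$ for $\epsilon\le1/4$ (Theorem 3.1). These limit every low-rank representation, however it is computed.
- We prove $\|K\|_*\le N_1\|K\|$ for Gaussian blocks, with the best possible constant. The same bound holds for Laplace blocks up to a factor independent of $d$ (Theorem 3.2). Our examples are therefore optimal for $N_1/N_2\le\epsilon\le1/4$.
- We determine, up to a logarithm at fixed tolerance, the sample size of two families of rules (Theorem 3.5). The second family contains the uniform, distance and nearest-neighbor rules of [1]. For the Laplace kernel it can need exponentially many rows on a block of rank two.

### 1.2 Limitations

The results concern the worst case, and so are compatible with the experiments in [1]. We do not determine the rank for $\epsilon<N_1/N_2$, and we treat neither Gaussian blocks with $\beta>d/2$ nor the polynomial kernel. We show that a near-optimal source-blind distribution exists, but give no fast way to compute it. Its dependence on $\epsilon$ may not be optimal.

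### 1.3 Related work

**Upper bounds on rank.** Expansion methods bound the rank by counting terms [2, 3, 4]. Factorization and random features remove the explicit exponential dependence on $d$, but measure error against the largest possible kernel value [5, 6]. For our blocks, the standard factorization argument gives $r_\epsilon\le\sqrt\Lambda/\epsilon$ (section 2.3). This is $3^{d-2}/\epsilon$ at $\xi=2$ and $e^{2\beta}/\epsilon$ for the Gaussian. We know of no earlier determination of the correct exponential base for Laplace blocks, or of the sharp nuclear norm inequality for Gaussian blocks.

**Attention.** The closest results concern the kernel $e^{x\cdot y}$ under a different measure of error. Liberty, Andoni and Kleiner [7] nearly determine the size of attention coresets. Their lower bound uses spherical codes and contains the factor $\min\{e^\beta/\epsilon,e^{2\beta}\}$ when $d\gtrsim\beta^2(\beta+\log(1/\epsilon))$. Theorem 3.1 is a spectral counterpart. Chen et al. [8] give dimension-free bounds on the total sensitivity of softmax weights. Theorem 3.4 is a bound of that type, but it allows whole source sets, has the exact constant in each dimension, and covers the Laplace kernel.

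**Sampling.** Chen and Cai [9] argue that uniform sampling is nearly optimal for well-separated sets. Theorem 3.5 quantifies how this deteriorates with $d$. The device of hiding one important row already appears in [1]. We determine how well such a row can be hidden in a far-field block.

**Borrowed ideas.** Bounding a nuclear norm by a Hellinger affinity is familiar from quantum fidelity [10]. The exponential form of hypercontractivity is classical [11, 12]. We also use a standard estimate for perturbed identity matrices [13], sensitivity sampling [14], and the symmetrization of a positive matrix by geometric means [15].

### 1.4 Organization

Section 2 puts both kernels in a common form. Section 3 states the results and outlines the arguments. Complete proofs are in the appendix (section 5).

## 2. Overview of far-field blocks

Throughout, $d\ge3$, all sources satisfy $|x_j|\le\rho$, and points may be repeated.

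### 2.1 Two classes of blocks

**Laplace blocks** have $\mathcal K(y,x)=|x-y|^{-\lambda}$ with $\lambda=d-2$, and targets $|y_i|\ge\xi\rho$ with $\xi>1$. Put $t=1/\xi$, $R=\sqrt t$, and
$$[x,y]^2=1-2x\cdot y+|x|^2|y|^2=|x-y|^2+(1-|x|^2)(1-|y|^2).$$
Map sources by $x\mapsto Rx/\rho$ and targets by $y\mapsto\rho y/(R|y|^2)$. Set $g(x,y)=[x,y]^{-\lambda}$.

**Gaussian blocks** have $\mathcal K(y,x)=e^{-|x-y|^2/(2h^2)}$ and targets $\rho\le|y_i|\le\rho'$. As part of the definition we require
$$\beta:=\rho\rho'/h^2\le d/2 .$$
Put $R=\sqrt\beta$. Map sources by $x\mapsto Rx/\rho$ and targets by $y\mapsto Ry/\rho'$. Set $g(x,y)=e^{x\cdot y}$.

From now on $x_j$ and $y_i$ denote the mapped points. In both classes they lie in the ball $B$ of radius $R$ about the origin, and
$$K_{ij}=a_ib_j\,g(x_j,y_i). \tag{2.1}$$
Here $a_i>0$ is the kernel value between the original target and the center, and $b_j>0$ depends only on $|x_j|$. Define the normalized kernel
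$$k(x,y)=g(x,y)/\sqrt{g(x,x)g(y,y)} .$$
Any points of $\partial B$ can serve as mapped sources or targets. For such points, $K$ is a constant multiple of the matrix of values of $k$. All our examples have this form, and we drop the constant.

### 2.2 Three constants

Let $\omega$ and $\omega_R$ be the uniform probability measures on the unit sphere and on $\partial B$. Define
$$N_p=\Big(\iint k^p\,d\omega_R\,d\omega_R\Big)^{-1}\quad(p=1,2),\qquad \Lambda=\Big(\frac{\max_{B\times B}g}{\min_{B\times B}g}\Big)^2 .$$

**Lemma 2.1.** *For Laplace blocks,*
$$N_1=(1-t)^{-\lambda},\qquad \Lambda=\Big(\frac{1+t}{1-t}\Big)^{2\lambda},\qquad \sqrt\Lambda\le N_2\le\frac{1+t^2}{1-t^2}\sqrt\Lambda .$$
*For Gaussian blocks, with $\Omega(u)=\int e^{u\zeta_1}d\omega(\zeta)$,*
$$N_p=e^{p\beta}/\Omega(p\beta),\qquad\Lambda=e^{4\beta},\qquad 1\le\Omega(u)\le e^{u^2/(2d)} .$$
*In both classes, every finite positive measure $\mu$ on $B$ satisfies*
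$$\iint k^2\,d\mu\,d\mu\ge\mu(B)^2/N_2. \tag{2.2}$$

### 2.3 Our approach

The kernel $g$ is positive semidefinite, so its Gram factorization gives $\|K\|_*\le|a||b|\max g$. Testing $K$ on the vectors $a$ and $b$ gives
$$\|K\|\ge|a||b|\min g. \tag{2.3}$$
Thus $\|K\|_*\le\sqrt\Lambda\,\|K\|$. Each of the two estimates is sharp, the first for aligned clusters and the second for antipodal ones. Any improvement must use both norms together.

We show that whatever makes the nuclear norm large also supplies nonnegative test vectors for the spectral norm. The worst case turns out to be points spread evenly over the sphere.

## 3. Theoretical results

Unless a class is named, each statement holds for both.

### 3.1 Rank and skeleton size

**Theorem 3.1.**

(a) *For every positive integer $n\le N_1/16$, there is an $n\times n$ block with condition number at most 3.*

(b) *For $0<\epsilon\le1/4$, there is a block with $r_\epsilon(K)\ge\min\{N_1/\epsilon,N_2\}/256$.*

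The examples place sources and targets along the same random directions, after crowded directions are discarded. The experiments in [1] use $n=500$. By part (a), Laplace blocks of that size can be incompressible for $d\ge15$ when $\xi=2$, and for $d\ge34$ when $\xi=4$.

**Theorem 3.2.**

(a) *Every Gaussian block (so $\beta\le d/2$) satisfies*
$$\|K\|_*\le\frac{e^\beta}{\Omega(\beta)}\,\|K\| ,$$
*and no smaller constant is possible.*

(b) *Every Laplace block satisfies*
$$\|K\|_*\le C_\xi\Big(\frac{\xi}{\xi-1}\Big)^{d-2}\|K\| .$$
*The constant $C_\xi$ depends only on $\xi$, and can be taken absolute for $\xi\ge2$.*

The proof chooses nonnegative weights on the sources and targets to maximize the overlap of their Gaussian smoothings. The optimality conditions and hypercontractivity then give a factorization that bounds the nuclear norm by the squared overlap. It remains to bound the squared overlap by the spectral norm. This takes a radial comparison in (a) and a superharmonicity argument in (b).

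**Corollary 3.3.** *Let $0<\epsilon\le1/4$. Every block has an ID with $O(N_1/\epsilon)$ skeleton points and error at most $\epsilon\|K\|$. If also $\epsilon\ge N_1/N_2$, the worst-case $\epsilon$-rank and skeleton size are both $\Theta(N_1/\epsilon)$. The constants are absolute, except that they depend on $\xi$ for Laplace blocks with $\xi<2$.*

For Laplace blocks the stated range includes $(1+1/\xi)^{2-d}\le\epsilon\le1/4$. Since $N_2\ge N_1$, the worst-case rank at any fixed $\epsilon\le1/4$ has order $N_1$. Among ratios $\xi\ge2$, it is therefore polynomial in $d$ exactly when $\xi=\Omega(d/\log d)$.

### 3.2 Sampling with geometric information

Fix the targets and write $K_i$ for row $i$. The *sensitivity* of target $i$ is
$$\ell_i=\sup\,|K_i|^2/\|K\|^2 ,$$
where the supremum runs over all finite source sets in the source ball.

**Theorem 3.4.** *Every target set satisfies $\sum_i\ell_i\le N_2$, and no smaller constant is possible.*

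The proof pairs each target with sources that make it important, and assigns each pair to its midpoint. The midpoint is Euclidean for the Gaussian kernel and hyperbolic for the Laplace kernel. Inequality (2.2) limits how many such midpoints fit in $B$.

A *sampling rule of size $s$* chooses between one and $s$ rows, with a positive weight for each, possibly at random. Let $K'$ be the weighted sample, and let $\Pi_r$ project onto its $r$ leading right singular vectors. The rule is *$\epsilon$-accurate* if, for each block in the class and each $r\le n$,
$$\|K(I-\Pi_r)\|\le2\sigma_{r+1}(K)+\epsilon\|K\| \tag{3.1}$$
with probability at least $9/10$. We consider two families of rules, both of which may use the parameters of the class.

- A *source-blind* rule may use the positions of all targets, but nothing about the sources.
- A *distance-based* rule may use only two numbers per target: its distances, in the original coordinates, to the center and to the nearest source.

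**Theorem 3.5.** *There are absolute constants $c,C>0$ such that the following hold for $0<\epsilon\le1/10$.*

(a) *The least size $s$ of an $\epsilon$-accurate source-blind rule satisfies*
$$cN_2\le s\le CN_2\,\epsilon^{-2}\log(N_2/\epsilon).$$
*The lower bound already holds for two sources and $r=1$.*

(b) *If $\Lambda\ge8$, the least size $s$ of an $\epsilon$-accurate distance-based rule satisfies*
$$\Lambda\epsilon^{-2}/600\le s\le C\Lambda\,\epsilon^{-2}\log(\Lambda/\epsilon).$$
*The lower bound already holds for blocks of rank two. It persists if $\Pi_2$ is replaced by any rank-two orthogonal projector computed from $K'$.*

The last clause covers a rank-two ID of the sample, whose error is at least that of projecting onto the row space of its interpolation matrix.

## 4. Conclusion

For arbitrary points at a fixed separation ratio, no low-rank method avoids exponential cost for the Laplace kernel. At $\xi=2$ the unavoidable base is 2. Choosing rows without looking at the sources raises it to 3, and choosing them from distances raises it to 9. Better guarantees need assumptions on the data or, for sampling, more information about the sources. Two questions remain: whether $C_\xi$ can be taken to be 1, and what the worst-case rank is for $\epsilon<N_1/N_2$.

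## 5. Appendix

### 5.1 Results from the literature

Let $\gamma_\tau$ be the centered Gaussian density with covariance $\tau I$, and let $P_\tau f=f*\gamma_\tau$.

**Hypercontractivity [11].** For a standard Gaussian vector $X$, put $Tf(x)=\mathbb Ef((x+X)/\sqrt2)$. Then $\|Tf\|_{2p-1}\le\|f\|_p$ for $p>1$, with norms taken in Gaussian measure.

Apply this to $f=e^{F/p}$, use Jensen's inequality $Tf\ge e^{TF/p}$, and let $p\to\infty$. Fatou's lemma gives $\mathbb Ee^{2TF}\le(\mathbb Ee^F)^2$. For Lipschitz $\theta$, the choice $F(x)=\theta(y+\sqrt\tau x)$ yields
$$P_{\tau/2}\big(e^{2P_{\tau/2}\theta}\big)(y)\le\big(P_\tau e^\theta(y)\big)^2. \tag{5.1}$$

**Pólya's criterion [16].** An even continuous function that equals 1 at zero, is convex on $[0,\infty)$, and vanishes at infinity is the characteristic function of a probability measure.

**Sparsification [17].** Suppose $\|A\|\le1$ and $\|A\|_F^2\le F$, where $F\ge1$. Then some diagonal $D$ with $O(F)$ nonzero entries satisfies $\|A^TD^2A-A^TA\|\le1/2$.

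**Random sampling [18, Theorem 3.1].** Suppose $|z|^2\le F$ and $\|\mathbb Ezz^T\|\le1$. The mean of $s$ independent copies of $zz^T$ has expected spectral distance at most $C\sqrt{F\log s/s}$ from $\mathbb Ezz^T$, provided this bound is below 1.

### 5.2 Proof of Lemma 2.1

The values of $\Lambda$ follow from $1-t\le[x,y]\le1+t$ and $|x\cdot y|\le\beta$, all of which are attained. Put $U(x)=\int k(x,y)^2d\omega_R(y)$. This function is radial and equals $1/N_2$ on $\partial B$.

**Laplace.** The Gegenbauer expansion is
$$g(x,y)=\sum_{l\ge0}(|x||y|)^lC_l^{\lambda/2}(\cos\angle(x,y)).$$
The function $\frac{2l+\lambda}{\lambda}C_l^{\lambda/2}$ is the reproducing kernel of the spherical harmonics of degree $l$ in $L^2(\omega)$. Hence $g$ is positive semidefinite and has spherical mean 1, which gives $N_1$. Since $\frac\lambda{2l+\lambda}=\int_0^1v^l\,d(v^{\lambda/2})$, orthogonality also gives
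$$\int|x-\zeta|^{-\lambda}|y-\zeta|^{-\lambda}d\omega(\zeta)=\int_0^1[vx,y]^{-\lambda}d(v^{\lambda/2}),\qquad|x|,|y|<1. \tag{5.2}$$
Using $[x,R\zeta]=|Rx-\zeta|$, we get
$$U(x)=(1-t)^\lambda\int_0^1\Big(\frac{1-|x|^2}{1-vt|x|^2}\Big)^\lambda d(v^{\lambda/2}),$$
which is nonincreasing in $|x|$. The bounds on $N_2$ follow by setting $|x|^2=t$ and using
$$1-t^2\le1-vt^2\le(1-t^2)\,v^{-t^2/(1-t^2)}.$$

**Gaussian.** The formula for $N_p$ is immediate. On $[0,\infty)$, the function $\Omega$ is increasing and satisfies $(u^{d-1}\Omega')'=u^{d-1}\Omega$. Integration gives
$$\Omega'(u)/\Omega(u)\le u/d, \tag{5.3}$$
and hence the bound on $\Omega$. Also $U(x)=e^{-\beta-|x|^2}\Omega(2R|x|)$, whose logarithmic radial derivative is at most $(4\beta/d-2)|x|\le0$.

**Inequality (2.2).** In both cases $U\ge1/N_2$ on $B$, and $k^2$ is positive semidefinite. Cauchy–Schwarz for this kernel gives
$$\frac{\mu(B)^2}{N_2^2}\le\Big(\int U\,d\mu\Big)^2\le\frac1{N_2}\iint k^2d\mu\,d\mu.\qquad\square$$

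### 5.3 Proof of Theorem 3.1

**Lemma 5.1.** *For every $n\ge1$ there are $z_1,\dots,z_n\in\partial B$ with $\sum_{j\ne i}k(z_i,z_j)^p\le8n/N_p$ for all $i$ and for $p=1,2$.*

*Proof.* Draw $2n$ independent points from $\omega_R$. Each sum has mean below $2n/N_p$. By Markov's inequality, a given point violates at least one of the two bounds with probability at most $1/2$. Some outcome therefore has $n$ points that violate neither. Deleting the others only decreases the sums. $\square$

Use these points as both sources and targets. Then $K$ is symmetric with unit diagonal, and
$$\|K-I\|\le8n/N_1,\qquad\|K-I\|_F^2\le8n^2/N_2 .$$
The first bound proves (a).

For (b), let $M=\min\{N_1/\epsilon,N_2\}$. If $M<64$, any block will do. Otherwise take $n=\lfloor M/64\rfloor\ge M/128$. The first bound gives $\epsilon\|K\|<1/2$. By the second, at most $32n^2/N_2\le n/2$ eigenvalues are below $1/2$. Thus $r_\epsilon(K)\ge n/2$. $\square$

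### 5.4 Proof of Theorem 3.2

For finite positive measures, define the overlap
$$\mathcal A_\tau(\mu,\nu)=\int_{\mathbb R^d}\sqrt{(\mu*\gamma_\tau)(\nu*\gamma_\tau)} .$$

**Lemma 5.2.** *Let $G_{ij}=a_ib_je^{-|y_i-x_j|^2/(4\tau)}$ with $a_i,b_j>0$. There are nonnegative unit vectors $u,v$ such that*
$$\|G\|_*\le\mathcal A_\tau(\mu,\nu)^2,\qquad\mu=\sum_iu_ia_i\delta_{y_i},\quad\nu=\sum_jv_jb_j\delta_{x_j}.$$

*Proof.* Choose nonnegative unit vectors $u,v$ that maximize $\mathcal A_\tau(\mu,\nu)$, and call the maximum $\Phi$. Put
$$f_1=\mu*\gamma_\tau,\qquad f_2=\nu*\gamma_\tau,\qquad\theta=\tfrac12\log(f_2/f_1).$$
The function $\theta$ is Lipschitz, because $2\tau\nabla\theta$ is a weighted mean of the $x_j$ minus a weighted mean of the $y_i$.

By homogeneity, $u$ maximizes $\mathcal A_\tau/|u|^{1/2}$ on the nonnegative orthant. The derivative in $u_i$, one-sided if $u_i=0$, is
$$\tfrac12a_iP_\tau e^\theta(y_i)-\tfrac12\Phi u_i .$$
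Differentiation under the integral is justified by the integrable bound $a_i\gamma_\tau(\cdot-y_i)e^\theta$. The first term is positive, so $u_i>0$ and the derivative vanishes. Arguing in the same way for $v$, we obtain
$$a_iP_\tau e^\theta(y_i)=\Phi u_i,\qquad b_jP_\tau e^{-\theta}(x_j)=\Phi v_j. \tag{5.4}$$

Define functions in $L^2(\mathbb R^d)$ by
$$F_i=a_i\,\gamma_{\tau/2}(\cdot-y_i)^{1/2}e^{P_{\tau/2}\theta},\qquad H_j=b_j\,\gamma_{\tau/2}(\cdot-x_j)^{1/2}e^{-P_{\tau/2}\theta}.$$
Completing the square gives $\int F_iH_j=G_{ij}$. By (5.1) for $\pm\theta$ and (5.4), we have $\|F_i\|_2\le\Phi u_i$ and $\|H_j\|_2\le\Phi v_j$. So $G$ is a product of two operators of Hilbert–Schmidt norm at most $\Phi$. $\square$

**The Gaussian case.** After changing $a_i$ and $b_j$, the block $K$ has the form in Lemma 5.2 with $\tau=1/2$. Let $f=\sqrt{f_1f_2}$. Since $\gamma_{1/2}*\gamma_{1/2}=\gamma_1$,
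$$\|K\|_*\le\Big(\int f\Big)^2,\qquad\|K\|\ge u^TKv=(2\pi)^{d/2}\int f^2. \tag{5.5}$$

We compare $f$ with the probability density $f_0=\omega_R*\gamma_{1/2}$, which satisfies $(2\pi)^{d/2}\int f_0^2=1/N_1$. It is proportional to $e^{-|w|^2}\Omega(2R|w|)$, so it is radially nonincreasing by (5.3) and $\beta\le d/2$.

Put $E_l=e^{|w|^2}f_l$ for $l=0,1,2$. Each is a positive mixture of functions $e^{2w\cdot x}$ with $|x|\le R$. Thus $\Delta E_l\le4\beta E_l$, with equality for $l=0$. The geometric mean $E=\sqrt{E_1E_2}$ satisfies
$$\frac{\Delta E}E=\frac{\Delta E_1}{2E_1}+\frac{\Delta E_2}{2E_2}-\frac14\Big|\nabla\log\frac{E_1}{E_2}\Big|^2\le4\beta .$$
Its spherical mean $\bar E(r)$ satisfies the same inequality, and so
$$\big(r^{d-1}(\bar E'E_0-\bar EE_0')\big)'\le0 .$$
The expression being differentiated vanishes at $r=0$. Hence $\psi=\bar E/E_0$ is nonincreasing.

The spherical mean of $f$ is $\psi f_0$. Two nonincreasing functions of $|w|$ are nonnegatively correlated under the density $f_0$, so
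$$\int ff_0=\int\psi f_0^2\ge\int\psi f_0\int f_0^2=\int f\int f_0^2 .$$
Cauchy–Schwarz now gives $\int f^2\ge(\int f)^2\int f_0^2$. With (5.5), this proves $\|K\|_*\le N_1\|K\|$.

For sharpness, take the same $n$ points of $\partial B$ as sources and targets, with empirical measures tending weakly to $\omega_R$. The matrix is positive semidefinite with trace $n$. Its row sums are uniformly $(1+o(1))n/N_1$. This proves (a).

**The Laplace case.** Put $\alpha=t/(1+t)<1/2$. We first show that
$$[vx,y]\ge v^\alpha[x,y]\qquad(x,y\in B,\ 0<v\le1). \tag{5.6}$$
Write $[vx,y]=|1-vz|$ for a complex number $z$ with $|z|\le t$. Then
$$v\frac d{dv}\log|1-vz|=1-\operatorname{Re}\frac1{1-vz}\le\alpha ,$$
and integration gives (5.6).

**Lemma 5.3.** *Let $\mu,\nu$ be finite positive measures on $B$, and let $\eta=\min\{1,(1-R)/(d\tau)\}$. Then*
$$\mathcal A_\tau(\mu,\nu)^2\le4\,\frac{1+t}{1-t}\,\eta^{-\lambda\alpha}\iint g\,d\mu\,d\nu .$$

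*Proof.* Suppose first that $d\tau\le1-R$. Let $f_1=\mu*\gamma_\tau$, $f_2=\nu*\gamma_\tau$ and $f=\sqrt{f_1f_2}$. For $|w|=r>1$, $w^*=w/r^2$ and $x\in B$,
$$|w-x|^2-|w^*-x|^2=\Big(r-\frac1r\Big)\Big(r+\frac1r-\frac{2x\cdot w}r\Big)\ge4(1-R)\log r .$$
It follows that $f(w)\le r^{-2d}f(w^*)$. Inversion has Jacobian $r^{-2d}$, so at least half of $\int f$ comes from the unit ball.

For $|w|<1$ we have $\int|w-\zeta|^{-\lambda}d\omega(\zeta)=1$. Put $V_\mu(\zeta)=\int|x-\zeta|^{-\lambda}d\mu(x)$. The function $|\cdot-\zeta|^{-\lambda}$ is superharmonic on $\mathbb R^d$ and $\gamma_\tau$ is radial, so
$$\int f_1(w)|w-\zeta|^{-\lambda}dw\le V_\mu(\zeta).$$
The same holds for $f_2$ and $V_\nu$. Cauchy–Schwarz in $w$ gives
$$\mathcal A_\tau(\mu,\nu)\le2\iint_{|w|<1}f(w)|w-\zeta|^{-\lambda}dw\,d\omega(\zeta)\le2\int\sqrt{V_\mu V_\nu}\,d\omega .$$
Now apply Cauchy–Schwarz in $\zeta$, followed by (5.2) and (5.6):
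$$\mathcal A_\tau(\mu,\nu)^2\le4\int_0^1v^{-\lambda\alpha}d(v^{\lambda/2})\iint g\,d\mu\,d\nu .$$
The integral in $v$ equals $1/(1-2\alpha)=(1+t)/(1-t)$.

For larger $\tau$, dilate both measures by $\sqrt\eta$ and replace $\tau$ by $\eta\tau$. The overlap is unchanged and the first case applies. Finally, $[\sqrt\eta x,\sqrt\eta y]=[\eta x,y]\ge\eta^\alpha[x,y]$ by (5.6). $\square$

Next we write $K$ as a mixture of Gaussian matrices. Let $L=\lambda/2$, let $Z$ have the density $z^{L-1}e^{-z}/\Gamma(L)$ on $(0,\infty)$, and put $\tau=(1-t)^2/(4Z)$. Let $G$ be the matrix of Lemma 5.2 for this $\tau$, with the $a_i,b_j$ of (2.1). Set
$$p_{ij}=\log\frac{1-|y_i|^2}{1-t}+\log\frac{1-|x_j|^2}{1-t}\ \ge0 .$$
The Gamma integral and the second formula for $[x,y]^2$ give
$$K_{ij}=N_1\,\mathbb E\big[G_{ij}\,e^{p_{ij}/4}\chi(p_{ij})\big],\qquad\chi(p)=\exp\big(Z-Ze^{|p|}-|p|/4\big).$$

For $p>0$ we have $\chi''/\chi=(Ze^p-1/4)^2\ge0$, so Pólya's criterion applies. Since $p_{ij}$ is a row term plus a column term, entrywise multiplication by $\chi(p_{ij})$ is an average of row and column scalings by unit complex numbers. It cannot increase the nuclear norm. The factor $e^{p_{ij}/4}$ is a row and column scaling that increases it by at most $(1-t)^{-1/2}$.

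For each $Z$, apply Lemmas 5.2 and 5.3, noting that $\iint g\,d\mu\,d\nu=u^TKv\le\|K\|$. This yields
$$\|K\|_*\le\frac{4(1+t)}{(1-t)^{3/2}}\,N_1\|K\|\;\mathbb E\,\eta^{-\lambda\alpha}, \tag{5.7}$$
where
$$\eta=\min\Big\{1,\frac{Z}{(L+1)\kappa}\Big\},\qquad\kappa=\frac{(1-R)(1+R)^2}2\le\frac{16}{27}.$$

It remains to bound the expectation independently of $L\ge1/2$. Put $q=\min\{1/3,(1-t)/(1+t)\}$, so that $\lambda\alpha\le(1-q)L$. Stirling's formula gives
$$\mathbb E\,\eta^{-\lambda\alpha}\le1+\big((L+1)\kappa\big)^{(1-q)L}\frac{\Gamma(qL)}{\Gamma(L)}\le1+C_q\big(q^q(e\kappa)^{1-q}\big)^L ,$$
with $C_q$ depending only on $q$. The base of the last power is below 1 in every case:

- If $t\le1/2$, then $q=1/3$ and the cube of the base is at most $(16e/27)^2/3<0.87$.
- If $t>1/2$ and $q\le1/6$, then $\kappa\le1-t\le2q\le1/3$, so $e\kappa<1$.
- If $t>1/2$ and $1/6<q<1/3$, then $\kappa<0.43$ and $q^q<0.75$. The base is below $0.75\cdot1.17<1$.

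When $\xi\ge2$ the first case applies, and the prefactor in (5.7) is bounded by an absolute constant. This proves (b). $\square$

### 5.5 Proof of Corollary 3.3

Put $\delta=\epsilon\|K\|$ and $A=K^T(KK^T+\delta^2I)^{-1/2}$. Then $\|A\|\le1$, and by Theorem 3.2,
$$\|A\|_F^2=\sum_j\frac{\sigma_j^2}{\sigma_j^2+\delta^2}\le\frac{\|K\|_*}{2\delta}=O(N_1/\epsilon).$$
Sparsification gives a diagonal $D$, selecting $O(N_1/\epsilon)$ columns, with
$$KD^2K^T\succeq\tfrac12(KK^T-\delta^2I).$$
A unit vector $z$ orthogonal to the selected columns therefore has $|K^Tz|\le\delta$. Projecting $K$ onto a basis chosen from those columns is an ID with error at most $\delta$.

Also $r_\epsilon(K)\le\|K\|_*/\delta$. The matching lower bounds come from the block in Theorem 3.1(b), where the singular values counted are strictly above $\epsilon\|K\|$. $\square$

### 5.6 Proof of Theorem 3.4

**Lemma 5.4.** *There is a map $z:B\times B\to B$ such that*
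$$\frac{g(x,y')\,g(x',y)}{g(x,y)\,g(x',y')}\ge k\big(z(x,y),z(x',y')\big)^2 .$$

*Proof.* For the Gaussian kernel take $z=(x+y)/2$. The left side is $e^{-(x-x')\cdot(y-y')}$, and the claim follows from $u\cdot v\le|u+v|^2/4$.

For the Laplace kernel, $k=c^{-\lambda/2}$ with
$$c(x,y)=\frac{[x,y]^2}{(1-|x|^2)(1-|y|^2)}=1+\frac{|x-y|^2}{(1-|x|^2)(1-|y|^2)} .$$
Lift $x$ to $\hat x=(1+|x|^2,2x)/(1-|x|^2)$. This maps the open unit ball onto the upper unit hyperboloid of the Lorentz form $\langle u,v\rangle=u_0v_0-\sum_{i\ge1}u_iv_i$. A direct calculation gives $\langle\hat x,\hat y\rangle=2c(x,y)-1$. We may therefore define $z=z(x,y)$ by
$$\hat z=\frac{\hat x+\hat y}{2\sqrt{c(x,y)}} .$$
Since $c\ge1$, we have $\hat z_0\le\max\{\hat x_0,\hat y_0\}$, so $z\in B$.

Write $z'=z(x',y')$, $P=\sqrt{c(x,y)c(x',y')}$ and $Q=\sqrt{c(x,y')c(x',y)}$. Expanding $\langle\hat z,\hat z'\rangle$ gives
$$4P\,c(z,z')=\big(2P+c(x,x')-1+c(y,y')-1\big)+\big(c(x,y')+c(x',y)\big). \tag{5.8}$$
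Apply Ptolemy's inequality to $x,x',y/|y|^2,y'/|y'|^2$ and multiply by $|y||y'|$:
$$[x,y'][x',y]\le[x,y][x',y']+|x-x'||y-y'| .$$
This extends to $y=0$ or $y'=0$ by continuity. After normalization it reads
$$Q\le P+\sqrt{(c(x,x')-1)(c(y,y')-1)} .$$
By the arithmetic–geometric mean inequality, each of the two groups in (5.8) is at least $2Q$. Thus $c(z,z')\ge Q/P$. Raising this to the power $-\lambda$ proves the lemma. $\square$

For each $i$, choose any source set, with block $K^{(i)}$. Put
$$w_i=\frac{|K^{(i)}_i|^2}{\|K^{(i)}\|^2},\qquad M_{il}=\frac{K^{(i)}_i\cdot K^{(i)}_l}{|K^{(i)}_i|^2}.$$
The definition of the spectral norm gives $\sum_lM_{il}^2\le1/w_i$.

Draw a source $X_i$ from the $i$th set with probabilities proportional to the squared entries of $K_i^{(i)}$. By (2.1),
$$M_{il}=\frac{a_l}{a_i}\,\mathbb E\,\frac{g(X_i,y_l)}{g(X_i,y_i)} .$$
Let $\mu_i$ be the law of $z(X_i,y_i)$. Lemma 5.4, applied to independent draws, gives $M_{il}M_{li}\ge\iint k^2d\mu_i\,d\mu_l$ for all $i$ and $l$. Now use (2.2) with $\mu=\sum_iw_i\mu_i$:
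$$\frac{(\sum_iw_i)^2}{N_2}\le\sum_{i,l}(w_iM_{il})(w_lM_{li})\le\sum_{i,l}w_i^2M_{il}^2\le\sum_iw_i .$$
Hence $\sum_iw_i\le N_2$. Taking suprema over the source sets proves the bound.

For sharpness, let $m$ targets become equidistributed on $\partial B$. A single source at $y_i$ shows that $\ell_i\ge1/\sum_lk(y_i,y_l)^2=(1+o(1))N_2/m$, uniformly in $i$. $\square$

### 5.7 Proof of Theorem 3.5

**Upper bounds.** Suppose probabilities $\pi_i$ satisfy $|K_i|^2\le F\pi_i\|K\|^2$. For a source-blind rule, take $\pi_i\propto\ell_i$ and $F=N_2$, by Theorem 3.4. For a distance-based rule, take $\pi_i\propto a_i^2$ and $F=\Lambda$, by (2.1) and (2.3).

Sample $s$ rows independently from $\pi$, with weights $(s\pi_i)^{-1/2}$. Put $\delta=\epsilon\|K\|/2$ and $M=K^TK+\delta^2I$. The random vector $\pi_i^{-1/2}M^{-1/2}K_i^T$ has squared length at most $4F/\epsilon^2$ and second moment at most $I$. Take $s=CF\epsilon^{-2}\log(F/\epsilon)$. The random sampling theorem and Markov's inequality give, with probability at least $9/10$,
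$$\tfrac12M\preceq K'^TK'+\delta^2I\preceq\tfrac32M .$$
For a unit vector $v$ with $\Pi_rv=0$, it follows that
$$|Kv|^2+\delta^2\le2\big(\sigma_{r+1}(K')^2+\delta^2\big)\le3\big(\sigma_{r+1}(K)^2+\delta^2\big).$$
This implies (3.1).

**Lower bound in (a).** Let $L=\lfloor N_2/1600\rfloor$. We may assume $1\le s\le L$, since otherwise there is nothing to prove. Lemma 5.1 gives $z_1,\dots,z_{2L}\in\partial B$ with $\sum_{j\ne i}k(z_i,z_j)^2\le1/100$. Group them into $L$ pairs.

A string $\chi\in\{0,1\}^L$ marks one point of each pair as *heavy*, namely $z_{2l-1}$ if $\chi_l=1$ and $z_{2l}$ otherwise. The target set has 100 copies of each heavy point and one copy of each other point. The $l$th source set is the $l$th pair.

In each resulting two-column block, the heavy column has squared norm in $[100,101]$ and the other column has squared norm at most 2. For $r=1$, the right side of (3.1) is at most $2\sqrt2+\sqrt{103}/10<4$.

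Suppose the leading right singular vector of $K'$ is no larger, in absolute value, in the heavy coordinate than in the other. Testing $K$ on its unit normal shows that the error is at least $10/\sqrt2-1>6$. The matrix $K'^TK'$ is $2\times2$ with positive entries, so its leading eigenvector is larger exactly where its diagonal is larger. Success therefore requires the heavy column of $K'$ to be strictly longer than the other.

Let $w_i$ be the total squared weight that the rule puts on copies of $z_i$. The vector $w$ has at most $s$ nonzero entries, and its law does not depend on $l$. Define linear forms, independent of $\chi$, by
$$D_l(w)=\sum_iw_i\big(k(z_i,z_{2l-1})^2-k(z_i,z_{2l})^2\big).$$
Success on pair $l$ implies $\mathbf 1[D_l(w)>0]=\chi_l$. By averaging, every string $\chi$ agrees in at least $9L/10$ places with the pattern of some $s$-sparse $w$.

Homogeneous halfspaces in $\mathbb R^s$ have VC dimension $s$. By the Sauer–Shelah lemma, the number of patterns is at most
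$$\binom{2L}s(eL/s)^s\le(2eL/s)^{2s}.$$
A Hamming ball of radius $L/10$ has at most $2^{L/2}$ points. Thus $(2eL/s)^{2s}\ge2^{L/2}$, which forces $s\ge L/40$.

**Lower bound in (b).** On $\partial B$ we have $k(z,z')=\exp\big(-\varphi(|z-z'|^2/(4R^2))\big)$, where
$$\varphi(u)=2\beta u\quad\text{(Gaussian)},\qquad\varphi(u)=\frac\lambda2\log\Big(1+\frac{4tu}{(1-t)^2}\Big)\quad\text{(Laplace)}.$$
In both cases $\varphi$ is increasing and concave, with $\varphi(0)=0$ and $e^{2\varphi(1)}=\Lambda$. In particular, it is subadditive.

Fix $z_0\in\partial B$. Place an equilateral triangle $z_1,z_2,z_3$ on $\partial B$, symmetrically about the antipode $-z_0$ and at angular distance $\vartheta\le\pi/2$ from it. Its sides correspond to $u_1=\frac34\sin^2\vartheta$. At $\vartheta=\pi/2$, concavity gives $k(z_1,z_2)\le\Lambda^{-3/8}<1/2$. We can therefore choose $\vartheta$ so that $k(z_1,z_2)=1/2$. With $u_0=\sin^2(\vartheta/2)\le u_1$, subadditivity gives
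$$k(z_0,z_j)=e^{-\varphi(1-u_0)}\le e^{\varphi(u_1)-\varphi(1)}=2\Lambda^{-1/2},\qquad j=1,2,3 .$$

Let $m=\lfloor\Lambda/(300\epsilon^2)\rfloor$. The claim is trivial if $m<2$. Otherwise define the block as follows.

- The sources are $m$ copies of each of $z_1,z_2,z_3$, and one copy of $z_0$.
- The targets are $m-1$ copies of $z_0$, and one copy of $z_J$. The label $J\in\{1,2,3\}$ and the row index of this last target are independent and uniform.

The block has rank two. In the original coordinates, every target has the same distance to the center and the same distance to its nearest source. The rule's choices are thus independent of $J$ and of the special index. Moreover,
$$\epsilon^2\|K\|^2\le\epsilon^2\|K\|_F^2\le\epsilon^2\Big(\frac{12m^2}\Lambda+\frac{5m}2\Big)<\frac m{12}.$$

Stack the three possible special rows. Among the columns of this matrix are $m$ copies of the $3\times3$ matrix with diagonal entries 1 and other entries $1/2$. Its third singular value is therefore at least $\sqrt m/2$. So for any two-dimensional subspace, one of the three rows has squared distance at least $m/12$ from it.

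If $s\le m/2$, the special row is missed with probability at least $1/2$. Given this event, $K'$ is independent of $J$, so (3.1) with $r=2$ fails with conditional probability at least $1/3$. The total failure probability is at least $1/6>1/10$. Hence $s\ge(m+1)/2>\Lambda/(600\epsilon^2)$. $\square$
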